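# Almost Every Nonignorable Logistic Response Mechanism Is Identified Without an Instrument

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under nonignorable nonresponse, a logistic response model can be unidentified when the distribution of the study variable is left unspecified. This paper asks whether the failure can be a property of the population, in the sense that it persists when the response mechanism is perturbed. Consider any population with a continuous covariate and a conditionally nondegenerate study variable with finite moment-generating function. For every nonzero coefficient of the study variable, and almost every intercept and covariate slope, we show that the mechanism is globally identified. In the parametric logistic model the efficient information is also nonsingular. No instrument, completeness or smoothness is assumed. The statement is false under ignorable nonresponse, for the probit link, and for a three-valued covariate. For linear regression populations with independent errors, we determine all failures without moment conditions. Apart from two degenerate cases, they come from one explicit family of error distributions, each of which admits exactly one false mechanism.

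## 1. Introduction

When the probability of response depends on the study variable itself, the data are not missing at random (NMAR), and different populations can produce the same observations. Let $y$ be the study variable, $x$ a fully observed covariate and $r$ the response indicator. A popular semiparametric model combines a logistic regression for $[r\mid x,y]$ with an unrestricted distribution for $(x,y)$. Morikawa and Kim (2021) constructed efficient estimators for this model, which apply when the response mechanism is identified.

Three approaches to identification have been developed. The first excludes a covariate, called a nonresponse instrument, from the response mechanism. It is used by D'Haultfoeuille (2010), Wang, Shao and Kim (2014) and Shao and Wang (2016), and Bücker (2026) studied the case of a weak instrument. The second assumes a parametric population. Miao, Ding and Geng (2016) treated normal and normal mixture models, and Cui, Guo and Yang (2017) treated generalized linear models. These results rule out only competing populations from the same family.

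The third approach restricts the respondents' distribution $[y\mid x,r=1]$. Morikawa and Kim (2021) showed that identification is governed by its cumulant-generating function and fails when that function is linear in $x$. They proposed a test for this failure. Liu, Li and Qin (2022), Beppu et al. (2022) and Li, Qin and Liu (2023) gave related conditions for particular models of the respondents.

If the respondents follow a normal linear regression, identification fails for every value of the response parameter. This suggests that the problem is widespread. However, the respondents' distribution depends on the response mechanism, so holding it fixed changes the population whenever the parameter changes. It is therefore natural to hold the population fixed instead. *Is there a population for which a non-negligible set of nonignorable logistic mechanisms is unidentified?* To our knowledge, this question has not been considered.

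Counting equations does not settle it, because a false mechanism can adjust its own coefficient of $y$ as the true mechanism moves. The examples in §3.2 show that this can happen. Genericity results such as those of Chen et al. (2014) and Andrews (2017) do not settle it either. They concern most distributions, and the structured ones used in practice may be exceptions.

In this paper we show that the answer is negative for *every* population satisfying a continuity condition on the covariate and a tail and nondegeneracy condition on $y$ (Theorem 3.1). We then find all exceptions for linear regression populations with arbitrary independent errors (Theorem 3.2). Competing populations are unrestricted in both results. The efficiency bound is studied in §4. Conditions are collected in Appendix A and proofs in Appendix B.

## 2. Basic setup

Write the covariates as $(w,x)$, where $x$ is scalar and the vector $w$ may be absent. A *population* is a distribution $P$ of $(W,X,Y)$. With $\Psi(t)=e^t/(1+e^t)$, the response probability is

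$$
p(w,x,y)=1-\Psi(\eta),\qquad \eta=h(w)+\beta x+\gamma y, \tag{2.1}
$$

where $h$ is any measurable function. We call $\phi=(h,\beta,\gamma)$ the *mechanism* and do not distinguish functions $h$ that agree almost surely. The data are missing at random (MAR) when $\gamma=0$. Taking $h$ affine gives the logistic model of Morikawa and Kim (2021). Imposing $\beta=0$ gives the instrument model of Shao and Wang (2016).

A mechanism $\phi'\ne\phi$ is a *rival* of $\phi$ at $P$ if, for some population $P'$, the pairs $(P',\phi')$ and $(P,\phi)$ give the same distribution of $(W,X,R,RY)$. We say that $\phi$ is *identified at* $P$ if it has no rival. In that case inverse weighting recovers $P$, and hence parameters such as $E(Y)$. Identification in (2.1) implies identification in any submodel containing $\phi$.

The only candidate for $P'$ is given by $dP'=(p/p')\,dP$. It reproduces the observed distribution if and only if $E(p/p'\mid W,X)=1$. Since $p/p'=p+(1-p)e^{\eta'-\eta}$, a mechanism $\phi'\neq\phi$ is a rival if and only if

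$$
E_0\left(e^{\eta'-\eta}\mid W,X\right)=1\quad\text{a.s.}, \tag{2.2}
$$

where $E_0$ denotes expectation given also $R=0$. This is the criterion of Morikawa and Kim (2021), evaluated at the true parameter and written in terms of the nonrespondents.

Thus, for $c\ne0$, a rival with $\gamma'=\gamma+c$ exists exactly when

$$
\log E_0(e^{cY}\mid W,X)=a(W)+bX\quad\text{a.s.} \tag{2.3}
$$

for some real-valued function $a$ and constant $b$. Under Condition (C1), there is no rival with $\gamma'=\gamma$.

## 3. Identification

### 3.1. Identification with an arbitrary population

Condition (C1) says that $X$ is continuous given $W$. Condition (C2) says that $Y$ is nondegenerate and has a finite moment-generating function given the covariates.

**Theorem 3.1.** *Let $P$ satisfy (C1) and (C2). For every measurable $h_0$ and every $\gamma\neq0$, there is a Lebesgue null set $\mathcal N\subset\mathbb R^2$ such that the mechanism $(h_0+\alpha,\beta,\gamma)$ is identified at $P$ for all $(\alpha,\beta)\notin\mathcal N$.*

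The distribution of $Y$ may depend on the covariates in any measurable way, or not at all. The exclusion restriction $\beta=0$ is replaced by linearity of the logit in one continuous covariate, with unknown slope.

The proof runs as follows. If the exceptional set were not null, then for a whole interval of $c$, infinitely many pairs $(\alpha,\beta)$ would satisfy (2.3). An argument about intersecting lines shows that such a set of pairs is unbounded. Following it to infinity forces the population to be a linear location family on some range of $x$. For such a family, the exceptional pairs lie on a single line, which is a contradiction.

**Remark 3.1.** The hypothesis $H_0$ of Morikawa and Kim (2021, §3.2), that the respondents' cumulant-generating function is linear in the covariates, implies (2.3) for all $c$. For a population as in Theorem 3.1 and $\gamma\ne0$, it can therefore hold only on a null set of $(\alpha,\beta)$.

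### 3.2. Role of the assumptions

In the following examples $W$ is absent, and $Y$ is standard normal and independent of $X$.

*Ignorable nonresponse.* If $\gamma=0$, then $\log E_0(e^{cY}\mid x)=c^2/2$. Every $c\ne0$ gives a rival, whatever the values of $\alpha$ and $\beta$.

*A three-valued covariate.* Let $X$ take values in $\{-1,0,1\}$, let $\gamma\ne0$, and put $G(u)=E\Psi(u+\gamma Y)$. Exponential tilting and the identity $\Psi(t)=e^t\Psi(-t)$ give

$$
E\{\Psi(u+\gamma Y)e^{cY}\}=e^{c^2/2}G(u+\gamma c),\qquad G(u)=e^{u+\gamma^2/2}G(-u-\gamma^2).
$$

For $c=-(2\alpha+\gamma^2)/\gamma$, it follows that

$$
\log E_0(e^{cY}\mid x)=\text{constant}+\beta x+\log\frac{G(\alpha-\beta x)}{G(\alpha+\beta x)}.
$$

The last term is odd in $x$, and hence linear on $\{-1,0,1\}$. There are as many equations as parameters, yet every mechanism with $2\alpha+\gamma^2\ne0$ has a rival.

*The probit link.* If $p=\Phi(\alpha+\beta x+\gamma y)$, then $P(R=1\mid x)=\Phi\{(\alpha+\beta x)/(1+\gamma^2)^{1/2}\}$. This is itself an ignorable probit mechanism $p'$, and $E(p/p'\mid x)=1$. No nonignorable mechanism is identified, whatever the distribution of $X$. The comparison between links is thus the reverse of that within the normal family, where Miao, Ding and Geng (2016) found the probit link to be the better identified one.

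The next subsection shows that the tail condition in (C2) cannot be dropped either.

### 3.3. Identification with a regression population

Suppose that the true population satisfies

$$
Y=\mu(W)+\mu_1X+\varepsilon, \tag{3.1}
$$

where $\varepsilon$ is nondegenerate and independent of $(W,X)$. We assume no moments, and rivals need not satisfy (3.1).

Two cases are degenerate. If $\gamma=0$ or $\beta+\gamma\mu_1=0$, the distribution of $\varepsilon$ among nonrespondents does not depend on $x$. Then (2.3) holds for every $c$ at which its left-hand side is finite.

To describe the remaining failures, let $\kappa>0$ and $0<\rho<1$, and define

$$
\theta(v)=\arg\left(1+e^{\kappa v+i\pi\rho}\right),\qquad
\theta'(v)=\frac{\kappa\sin\pi\rho}{2(\cosh\kappa v+\cos\pi\rho)},
$$

$$
f_{\kappa,\rho}(v)=\frac{\sin\theta(v)}{\pi}\exp\left\{-\frac1\pi\int_{-\infty}^{\infty}\theta'(s)\log\left|1-e^{v-s}\right|ds\right\}. \tag{3.2}
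$$

Lemma B.2 shows that $f_{\kappa,\rho}$ is a probability density with

$$
f_{\kappa,\rho}(v)\sim\frac{\sin\pi\rho}{\pi}e^{\kappa v}\quad(v\to-\infty),\qquad
f_{\kappa,\rho}(v)\sim\frac{\sin\pi\rho}{\pi}e^{-\rho v}\quad(v\to\infty). \tag{3.3}
$$

**Theorem 3.2.** *Assume (C1) and (3.1), with $\gamma\ne0$ and $\beta+\gamma\mu_1\neq0$. Then $\phi$ is unidentified at $P$ if and only if $\gamma\varepsilon-v_0$ has density $f_{\kappa,\rho}$ for some $v_0\in\mathbb R$, $\kappa>0$ and $0<\rho<1$. In that case there is exactly one rival, namely*

$$
\eta'=\rho\eta-\kappa\left[\gamma\{y-\mu(w)-\mu_1x\}-v_0\right],\qquad\text{so that}\quad \gamma'=(\rho-\kappa)\gamma. \tag{3.4}
$$

In particular, normal, Student, bounded and discrete errors are never exceptional.

**Corollary 3.1.** *Under the assumptions of Theorem 3.2:*

1. *if $E(1/p\mid W,X)<\infty$ almost surely, that is, if the weights $R/p$ have finite conditional variance, then $\phi$ is identified;*
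2. *for any given error distribution, at most one positive and one negative value of $\gamma$ are exceptional.*

**Remark 3.2.** Parts of the family (3.2) are known from other subjects. By (3.3), a symmetric member must have $\kappa=\rho$. Then the function $S$ in (B.6) is $1/(1+z^\rho)$, and

$$
f_{\rho,\rho}(v)=\frac{\sin\pi\rho}{2\pi(\cosh\rho v+\cos\pi\rho)}.
$$

This is the bridge distribution of Wang and Louis (2003), which preserves the logistic form under marginalization. These are exactly the cases in which the rival is MAR.

Suppose instead that $\kappa$ and $\rho/\kappa$ are the index and positivity parameter of a stable process with two-sided jumps. Then $S$ is a Wiener–Hopf factor of that process, and $f_{\kappa,\rho}(\log t)$ is the function expressed through the double sine function by Kuznetsov and Kwaśnicki (2018, Proposition 1). Our proofs use neither connection.

## 4. Efficiency Bound

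We now take $h(w)=\alpha+\zeta^{\mathrm T}w$. Let $O=(1-p)/p$ and $\tilde Z=(1,W^{\mathrm T},X,Y)^{\mathrm T}$. The efficient score for $(\alpha,\zeta,\beta,\gamma)$ is

$$
\left(1-\frac Rp\right)\frac{E\{(1-p)\tilde Z\mid W,X\}}{E(O\mid W,X)};
$$

see Rotnitzky and Robins (1997) and Morikawa and Kim (2021, §4). Its variance is

$$
\mathcal I=E\left[\omega\,\{(1,W^{\mathrm T},X,m)^{\mathrm T}\}^{\otimes2}\right],\qquad
m=E_0(Y\mid W,X),\quad \omega=\frac{P(R=0\mid W,X)^2}{E(O\mid W,X)}. \tag{4.1}
$$

The efficiency bound is $\mathcal I^{-1}$ when the inverse exists. Identification alone does not guarantee that it does.

**Theorem 4.1.** *Assume (C1)–(C3).*

1. *For every $\zeta$ and every $\gamma\neq0$, the matrix $\mathcal I$ is finite and positive definite for almost all $(\alpha,\beta)$.*
2. *Under (3.1), it is positive definite whenever $\gamma\ne0$ and $\beta+\gamma\mu_1\ne0$.*
3. *Suppose further that $\mu$ is affine, $(W,X)$ is bounded, $E\varepsilon=0$ and $\operatorname{var}(\varepsilon)=\sigma^2$. Let $\gamma\to0$ with $\alpha$, $\zeta$ and $\beta\ne0$ fixed, and let $p_0$ be the response probability at $\gamma=0$. The efficient information for $\gamma$ is*

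$$
\gamma^2\sigma^4\{J+O(|\gamma|)\},\qquad J=\min_{\ell\ \mathrm{affine}}E\left[p_0(1-p_0)\{p_0-\ell(W,X)\}^2\right]>0.
$$

**Remark 4.1.** In a linear population, the information comes from the curvature that nonresponse itself creates, and it is weak near MAR. The standard error implied by the bound is about $(|\gamma|\sigma^2)^{-1}(nJ)^{-1/2}$. A sample size of order $\gamma^{-4}$ is needed to bring it below $|\gamma|$.

## 5. Discussion

With a continuous covariate and light tails, an unidentified nonignorable logistic mechanism requires a coincidence between the mechanism and the population. For regression populations, Theorem 3.2 lists all such coincidences.

Diagnostics such as the test of Morikawa and Kim (2021) remain useful. The null set in Theorem 3.1 depends on the unknown population, and the information can be small. Identification also relies on the logistic link and on linearity in one covariate, and we claim no robustness to misspecification of either.

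One question is left open. Theorem 3.1 fails for a covariate with three values. We do not know whether some fixed finite number of values suffices for every population satisfying (C2).

## Appendix A: Regularity conditions

- **(C1)** The conditional distribution of $X$ given $W$ has no atoms, almost surely.
- **(C2)** Almost surely, $E(e^{tY}\mid W,X)<\infty$ for all real $t$, and $\operatorname{var}(Y\mid W,X)>0$.
- **(C3)** $(W,X,Y)$ has finite second moments, and the covariance matrix of $(W,X)$ is nonsingular.

Under (2.1), the first part of (C2) is equivalent to finiteness of the respondents' conditional mean odds at every parameter value. This is the existence requirement in condition (I1) of Morikawa and Kim (2021), imposed for all $\gamma$.

## Appendix B: Proofs of the technical results

Fix $\gamma\ne0$. Let $F$ be a nondegenerate distribution whose cumulant-generating function $K$ is finite on $\mathbb R$. Define

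$$
N(u,c)=\int\Psi(u+\gamma y)e^{cy}F(dy),\qquad L(u,c)=\frac1c\log\frac{N(u,c)}{N(u,0)},
$$

with $L(u,0)=\partial_c\log N(u,0)$. Thus $cL(u,c)$ is the nonrespondents' cumulant-generating function and $L(u,0)$ is their mean.

**Lemma B.1.** *The function $L$ is real analytic on $\mathbb R^2$ and has the following properties.*

*(a) Put $(\tau,\delta)=(0,-\gamma)$ if $u\to+\infty$, and $(\tau,\delta)=(\gamma,\gamma)$ if $u\to-\infty$. For $c\ne0$,*

$$
cL(u,c)=K(\tau+c)-K(\tau)+e^{-|u|}\{D+o(1)\}, \tag{B.1}
$$

*where $D=e^{K(\tau+\delta)-K(\tau)}-e^{K(\tau+c+\delta)-K(\tau+c)}$ is nonzero and has the sign of $-c\delta$.*

*(b) For no $c\in\mathbb R$ does $L(\cdot,c)$ agree with an affine function on a set having an accumulation point.*

*Proof of Lemma B.1.* The function $N$ is holomorphic for $|\operatorname{Im}u|<\pi$ and $c\in\mathbb C$, and it is positive at real arguments. Hence $L$ is analytic.

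For all real $t$, we have $|\Psi(t)-1+e^{-t}|\le e^{-2t}$ and $|\Psi(t)-e^t+e^{2t}|\le e^{3t}$. Integrating these bounds and taking logarithms gives (B.1). The sign of $D$ follows from strict convexity of $K$.

The limits of $L(\cdot,c)$ at $+\infty$ and $-\infty$ are $K(c)/c$ and $\{K(\gamma+c)-K(\gamma)\}/c$. When $c=0$ they are $K'(0)$ and $K'(\gamma)$. In both cases they are finite, and they are distinct by strict convexity. So $L(\cdot,c)$ is not affine on $\mathbb R$, and analyticity gives (b). ∎

The following proposition is the main step.

**Proposition B.1.** *Let $T\subset\mathbb R$ be nonempty and have no isolated points. For each $x\in T$, let $F_x$ be any nondegenerate distribution with cumulant-generating function $K_x$ finite on $\mathbb R$, and let $L_x$ be the corresponding function $L$. Define*

$$
Z_c=\{(\alpha,\beta): x\mapsto L_x(\alpha+\beta x,c)\text{ is affine on }T\}.
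$$

*Then $\bigcup_{c\in\mathbb R}Z_c$ is Lebesgue null.*

*Proof of Proposition B.1.* After translating $x$, which changes $(\alpha,\beta)$ linearly, we may assume $0\in T$. For each triple $x_1<x_2<x_3$ in $T$, form the second divided difference $H(\alpha,\beta,c)$ of $x\mapsto L_x(\alpha+\beta x,c)$. Call these analytic functions the *constraints*. Their common zero set is $\mathcal Z=\{(\alpha,\beta,c):(\alpha,\beta)\in Z_c\}$.

No constraint vanishes identically in $(\alpha,\beta)$, for any $c$. Indeed, in the coordinates $u_1=\alpha+\beta x_1$ and $u_3=\alpha+\beta x_3$, the derivative $\partial_{u_1}\partial_{u_3}H$ is a nonzero multiple of $\partial_u^2L_{x_2}$. This is not identically zero by Lemma B.1(b).

Suppose, for a contradiction, that $\bigcup_cZ_c$ is not null.

*Step 1: $Z_c$ is infinite for all $c$ in an open interval $I$ not containing $0$.*

Fix a constraint $H$. At each of its zeros, some partial derivative of $H$, possibly of order zero, vanishes and has nonzero gradient. Hence $\mathcal Z$ is covered by countably many connected analytic surfaces.

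If such a surface is not contained in $\mathcal Z$, some constraint is not identically zero on it. The surface then meets $\mathcal Z$ in a set of zero area, whose projection on the $(\alpha,\beta)$-plane is null. Therefore at least one surface is contained in $\mathcal Z$.

The coordinate $c$ is not constant on this surface, since otherwise $H(\cdot,\cdot,c)$ would vanish on an open set. Near a point where its differential is nonzero, its level sets are arcs, and their levels fill an interval. This proves the claim.

*Step 2: if $Z_c$ is infinite, it is unbounded.*

Suppose that $Z_c$ is infinite and bounded. Its accumulation points form a nonempty compact subset $Z_c^*$. Let $z_*$ maximize $\alpha$ on $Z_c^*$.

We use the real form of Puiseux's theorem. Near a non-isolated zero $z_*$, the zero set of a nonzero real analytic function of two variables is a finite union of arcs. Each arc is the homeomorphic image of an open interval under an analytic map sending $0$ to $z_*$. (These arcs are the real points of the normalizations of the conjugation-invariant complex branches; compare Milnor, 1968, Lemma 3.3.)

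Apply this to one constraint. One of the arcs, say $t\mapsto(\alpha(t),\beta(t))$, contains points of $Z_c$ accumulating at $z_*$. By analyticity, all constraints vanish on this arc. It therefore lies in $Z_c^*$, and $\alpha(t)\le\alpha(0)$. If $\alpha(t)$ were constant, analytic continuation would put an entire line in $Z_c$. So $\alpha(t)$ has a strict local maximum at $0$, and there are $t_1<0<t_2$ with

$$
\alpha(t_1)=\alpha(t_2),\qquad \alpha'(t_1)\alpha'(t_2)\ne0.
$$

Injectivity gives $\beta(t_1)\ne\beta(t_2)$. Along the arc, write

$$
L_x\{\alpha(t)+\beta(t)x,c\}=a(t)+b(t)x\qquad(x\in T). \tag{B.2}
$$

The functions $a$ and $b$ are analytic, and $a(t)=L_0\{\alpha(t),c\}$. In particular, $a(t_1)=a(t_2)$.

For $t$ near $t_2$, the lines $\alpha(t)+\beta(t)x$ and $\alpha(t_1)+\beta(t_1)x$ cross at

$$
\xi(t)=-\frac{\alpha(t)-\alpha(t_1)}{\beta(t)-\beta(t_1)}.
$$

Here $\xi(t_2)=0$ and $\xi'(t_2)\ne0$. Since $0$ is not isolated in $T$, the values of $t$ with $\xi(t)\in T$ accumulate at $t_2$. For each of them, (B.2) shows that the lines $a(t)+b(t)x$ and $a(t_1)+b(t_1)x$ also meet at $\xi(t)$. Hence

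$$
\{\alpha(t)-\alpha(t_1)\}\{b(t)-b(t_1)\}=\{\beta(t)-\beta(t_1)\}\{a(t)-a(t_1)\}.
$$

By analyticity this holds along the whole arc. By symmetry it also holds with $t_2$ in place of $t_1$. Subtracting the two identities gives

$$
\{\alpha(t)-\alpha(t_1)\}\{b(t_2)-b(t_1)\}=\{\beta(t_2)-\beta(t_1)\}\{a(t)-a(t_1)\}.
$$

Thus $L_0(\cdot,c)$ is affine on the range of $\alpha(t)$, which is a nondegenerate interval. This contradicts Lemma B.1(b).

*Step 3: there is an open interval whose intersection $T'$ with $T$ is nonempty and satisfies*

$$
K_x(t)=k_0(t)+xk_1(t)\qquad(x\in T',\ t\in\mathbb R), \tag{B.3}
$$

*where $k_1'$ has period $|\gamma|$.*

For each $c\in I$, Steps 1 and 2 give a sequence $(\alpha_j,\beta_j)\in Z_c$ tending to infinity. Pass to a subsequence whose direction converges. There is then an open interval with rational endpoints, meeting $T$, on which $\alpha_j+\beta_jx$ tends everywhere to $+\infty$ or everywhere to $-\infty$.

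One choice of interval and sign works for all $c$ in an uncountable set $I'\subset I$. Fix this choice, with the corresponding $T'$ and $(\tau,\delta)$. The set $T'$ has no isolated points.

Pointwise limits of affine functions on $T'$ are affine. By (B.1), $K_x(\tau+c)-K_x(\tau)$ is therefore affine in $x\in T'$ for $c\in I'$. By analyticity, the same holds for all real $c$. Taking $c=-\tau$ shows that $K_x(\tau)$ is affine in $x$. This gives (B.3), with $k_0$ and $k_1$ analytic.

Now fix $c\in I'$. The remainder

$$
r_j(x)=cL_x(\alpha_j+\beta_jx,c)-K_x(\tau+c)+K_x(\tau)
$$

is affine on $T'$. By (B.1), it equals $e^{a_j+b_jx}\{D_x+o(1)\}$ for each $x\in T'$, where $(a_j,b_j)=\mp(\alpha_j,\beta_j)$. All the $D_x$ have the same sign.

For $x_1<x_2<x_3$ in $T'$, the value $r_j(x_2)$ is a fixed convex combination of $r_j(x_1)$ and $r_j(x_3)$. The ratios $r_j(x_1)/r_j(x_2)$ and $r_j(x_3)/r_j(x_2)$ are eventually positive, and hence bounded. So $b_j$ is bounded. Along a subsequence $b_j\to b$, and then $e^{bx}D_x=\lim e^{-a_j}r_j(x)$ is affine on $T'$.

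By (B.3), $D_x=C_1e^{q_1x}-C_2e^{q_2x}$, with $C_1,C_2>0$ and

$$
q_1=k_1(\tau+\delta)-k_1(\tau),\qquad q_2=k_1(\tau+c+\delta)-k_1(\tau+c).
$$

If $q_1\ne q_2$, the entire function $e^{bx}D_x$ cannot be affine on $T'$. Thus $q_1=q_2$ for all $c\in I'$, and so for all real $c$. Since $|\delta|=|\gamma|$, differentiating in $c$ proves the claim.

*Step 4: $k_1$ is linear.*

Let $M_x$ be the entire extension of $e^{K_x}$, and fix $x_0\in T'$. For $x\in T'\setminus\{x_0\}$,

$$
(x-x_0)k_1'=M_x'/M_x-M_{x_0}'/M_{x_0}.
$$

So $k_1'$ extends meromorphically with at most simple poles, and each residue multiplied by $x-x_0$ is an integer. Letting $x\to x_0$ shows that there are no poles. Hence $k_1$ is entire, and $M_x=M_{x_0}e^{(x-x_0)k_1}$ on $\mathbb C$.

Put $g=|\gamma|$. By Step 3, $k_1(t)=\mu_*t+\psi(t)$, where $\mu_*$ is real and $\psi(t)=\sum_n\psi_ne^{2\pi int/g}$ is entire and real on $\mathbb R$.

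The function $M_x$ is bounded on vertical strips. Poisson's inequality for $\log|M_x|$ on the strip $v\le\operatorname{Re}t\le v+2g$ gives

$$
\log M_x(v+g)\le\int_{\mathbb R}\frac{\log|M_x(v+is)|+\log|M_x(v+2g+is)|}{4g\cosh\{\pi s/(2g)\}}\,ds.
$$

Since $\log|M_x|$ is also bounded above, it follows that $\int\bigl|\log|M_x(v+is)|\bigr|e^{-\pi|s|/(2g)}ds$ is bounded for $0\le v\le g$. Applying this to $x$ and $x_0$, we obtain

$$
\int_{\mathbb R}\int_0^g|\operatorname{Re}\psi(v+is)|\,dv\;e^{-\pi|s|/(2g)}\,ds<\infty.
$$

The $n$th Fourier coefficient of $v\mapsto\operatorname{Re}\psi(v+is)$ is $\psi_n\cosh(2\pi ns/g)$. The inner integral is therefore at least $g|\psi_n|\cosh(2\pi ns/g)$, which forces $\psi_n=0$ for $n\ne0$. As $k_1(0)=0$, we have $k_1(t)=\mu_*t$.

*Step 5: conclusion.*

For $x\in T'$, the distribution $F_x$ is now the translate by $\mu_*x$ of a single distribution $F$. Hence, for every real $c$,

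$$
L_x(\alpha+\beta x,c)=\mu_*x+L\{\alpha+(\beta+\gamma\mu_*)x,c\}. \tag{B.4}
$$

By Lemma B.1(b), this is affine on $T'$ only if $\beta+\gamma\mu_*=0$. So $\bigcup_cZ_c$ lies in a line, contrary to our assumption. ∎

*Proof of Theorem 3.1.* Choose versions of the conditional distributions for which (C1) and (C2) hold everywhere. Let $L_{w,x}$ be the function $L$ for $[y\mid w,x]$. Let $\mathcal B_w$ be the set of $(\alpha,\beta)$ for which there are real $a,b,c$ with

$$
P\left[L_{w,X}\{h_0(w)+\alpha+\beta X,c\}=a+bX\mid W=w\right]=1. \tag{B.5}
$$

We first show that each $\mathcal B_w$ is null. Give $C(\mathbb R^2)$ the topology of locally uniform convergence. The map $x\mapsto(x,L_{w,x})$ is Borel into the Polish space $\mathbb R\times C(\mathbb R^2)$. Let $T_w$ be the set of $x$ whose image lies in the support of the distribution of $(X,L_{w,X})$ given $W=w$.

Then $T_w$ has conditional probability one, and every neighbourhood of each of its points has positive conditional probability. By (C1), $T_w$ has no isolated points. The equality inside (B.5) defines a closed subset of $\mathbb R\times C(\mathbb R^2)$, so (B.5) implies that it holds for every $x\in T_w$. Proposition B.1 now shows that $\mathcal B_w$ is null.

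The set $\{(w,\alpha,\beta):(\alpha,\beta)\in\mathcal B_w\}$ is the projection of a Borel set, and hence universally measurable. By Fubini's theorem, there is a null set $\mathcal N$ outside which $P\{(\alpha,\beta)\in\mathcal B_W\}=0$. By (2.3), a rival would make this probability one. ∎

For Theorem 3.2, call $S(z)=\int_{(0,\infty)}(t+z)^{-1}\nu(dt)$ a *Stieltjes transform* if $\nu$ is a nonzero measure with $\int(1+t)^{-1}\nu(dt)<\infty$. We use three classical facts (Donoghue, 1974; Schilling, Song and Vondraček, 2012, Chapters 6–7).

- **(S1)** $S$ determines $\nu$. For almost every $t>0$, the limit $S(-t+i0)$ exists and is finite and nonzero. The density of the absolutely continuous part of $\nu$ is $-\pi^{-1}\operatorname{Im}S(-t+i0)$. There is no singular part if $S$ extends continuously from the upper half-plane to $(-\infty,0)$.
- **(S2)** With $\vartheta(t)=-\arg S(-t+i0)\in[0,\pi]$,
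$$
\log\frac{S(z)}{S(1)}=\frac1\pi\int_0^\infty\left(\frac1{t+z}-\frac1{t+1}\right)\vartheta(t)\,dt.
$$
- **(S3)** Let $S$ be holomorphic off $(-\infty,0]$ and positive on $(0,\infty)$, with $\operatorname{Im}S\le0$ in the upper half-plane. If $zS(z)\to0$ as $z\downarrow0$ and $S(z)\to0$ as $z\to+\infty$, then $S$ is a Stieltjes transform.

**Lemma B.2.** *The function $f_{\kappa,\rho}$ is a probability density satisfying (3.3). Let $V$ be a nondegenerate random variable and $(\lambda,A,B)\neq(0,0,0)$. Then*

$$
E\{\Psi(u+V)e^{-\lambda V}\}=e^{A+Bu}\,E\Psi(u+V)\quad\text{for all real }u
$$

*if and only if $\rho:=1-B\in(0,1)$, $\kappa:=\lambda-B>0$, and $V+A/\kappa$ has density $f_{\kappa,\rho}$.*

*Proof of Lemma B.2. Construction and sufficiency.* For $\kappa>0$ and $0<\rho<1$, define

$$
S(z)=\exp\left\{-\frac1\pi\int\theta'(s)\log(1+ze^{-s})\,ds\right\}. \tag{B.6}
$$

The function $\theta'$ is positive, even and exponentially decaying, and its integral is $\pi\rho$. Hence $S(0+)=1$, $S(+\infty)=0$, and $-\pi\rho<\arg S<0$ in the upper half-plane. By (S3), both $S(z)$ and $z^{\rho-1}S(z)$ are Stieltjes transforms.

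Both extend continuously to the negative axis, because the logarithmic singularity in (B.6) is uniformly integrable. Moreover, $\arg S(-e^v+i0)=-\theta(v)$. By (S1), the measure of $S$ is $f_{\kappa,\rho}(\log t)\,dt$. Thus $\int f_{\kappa,\rho}=S(0+)=1$, and $S(e^{-u})=E\Psi(u+V)$ when $V$ has this density.

At $t=e^v$, the measure of $z^{\rho-1}S(z)$ has density $\pi^{-1}t^{\rho-1}|S(-t+i0)|\sin\{\pi\rho-\theta(v)\}$. The definition of $\theta$ gives $\sin\{\pi\rho-\theta(v)\}=t^{-\kappa}\sin\theta(v)$. So this density is $t^{-\lambda}f_{\kappa,\rho}(\log t)$, with $\lambda=\kappa+1-\rho$. This proves the identity with $A=0$ and $B=1-\rho$. Replacing $V$ by $V+v_0$ changes $A$ to $-\kappa v_0$.

For (3.3), write $\log|1-e^t|=t^++\log(1-e^{-|t|})$. The last term is integrable, so the exponent in (3.2) is $-\rho v^++o(1)$ as $|v|\to\infty$. Also, $\sin\theta(v)\sim e^{\kappa v}\sin\pi\rho$ as $v\to-\infty$, and $\sin\theta(v)\to\sin\pi\rho$ as $v\to\infty$.

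*Necessity.* Put $\nu(dt)=t\,P(e^V\in dt)$ and $z=e^{-u}$. The identity says that $\nu$ and $t^{-\lambda}\nu$ have Stieltjes transforms $S_0$ and $S_\lambda$ with

$$
S_\lambda(z)=e^Az^{-B}S_0(z). \tag{B.7}
$$

By analyticity, this holds for all $z\notin(-\infty,0]$.

As $z\downarrow0$, we have $S_0(z)\to1$, while $S_\lambda(z)$ increases and $zS_\lambda(z)\to0$. Hence $0\le B<1$. If $B=0$, then $t^{-\lambda}\nu=e^A\nu$, and nondegeneracy gives $\lambda=A=0$, which is excluded. So $\rho=1-B\in(0,1)$.

Let $\vartheta(t)=-\arg S_0(-t+i0)$ and $\kappa=\lambda-B$. Taking imaginary parts of boundary values in (B.7) and using (S1), we obtain

$$
\sin\vartheta(t)=e^At^\kappa\sin\{\pi\rho-\vartheta(t)\}\quad\text{for almost every }t>0.
$$

This says that $e^{-i\vartheta(t)}(1+e^At^\kappa e^{i\pi\rho})$ is real. As $\vartheta(t)\in[0,\pi]$, it follows that

$$
\vartheta(t)=\arg(1+e^At^\kappa e^{i\pi\rho}).
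$$

Since $S_0(0+)$ is finite, (S2) gives $\int_0^1\vartheta(t)t^{-1}dt<\infty$. If $\kappa\le0$, then $\vartheta$ is bounded away from zero on $(0,1)$, which is impossible. Hence $\kappa>0$.

Finally, $\vartheta$ and the normalization $S_0(0+)=1$ determine $S_0$ by (S2). They therefore determine the distribution of $V$ by (S1). The translate of $f_{\kappa,\rho}$ by $-A/\kappa$ is a solution, so it is the only one. ∎

*Proof of Theorem 3.2.* Write $\eta=u+V$, where $V=\gamma\varepsilon$ and $u=h(w)+\gamma\mu(w)+(\beta+\gamma\mu_1)x$. Since $\gamma\ne0$ and $\beta+\gamma\mu_1\ne0$, every mechanism $\phi'$ has a unique representation

$$
\eta'=\eta-\lambda V-A(w)-Bu.
$$

Condition (2.2) becomes

$$
E\{\Psi(u+V)e^{-\lambda V}\}=e^{A(w)+Bu}E\Psi(u+V)
$$

for almost every $(w,x)$. By (C1), for almost every $w$ this holds at uncountably many values of $u$. If the left-hand side is finite at one $u$, it is a Stieltjes transform in $e^{-u}$, and hence finite and analytic everywhere. The identity therefore holds for all $u$, and $A(w)$ is almost surely constant.

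Lemma B.2 now gives the equivalence, with $v_0=-A/\kappa$. By (3.3), the distribution of $V$ determines $\kappa$ and $\rho$, and then $v_0$. So the rival is unique. Substituting $B=1-\rho$, $\lambda=\kappa+1-\rho$ and $A=-\kappa v_0$ gives (3.4). ∎

*Proof of Corollary 3.1.* We have $E(1/p\mid w,x)=1+e^uEe^V$. In the exceptional case this is infinite, by (3.3) and $\rho<1$. This proves part 1.

Suppose that $\gamma>0$ is exceptional. By (3.3), the log density of $\varepsilon$ has a linear asymptote in each tail. The right asymptote has slope $-s$, where $s=\rho\gamma$, and the two asymptotes meet at height $\log\{\gamma\pi^{-1}\sin(\pi s/\gamma)\}$. Both $s$ and this height are determined by the distribution of $\varepsilon$. The height is strictly increasing in $\gamma>s$, so $\gamma$ is unique. For negative $\gamma$, apply the same argument to $-\varepsilon$. ∎

*Proof of Theorem 4.1.* Since $(1-p)^2=Op(1-p)$, the Cauchy–Schwarz inequality gives $\omega\le1/4$ and $\omega m^2\le E(Y^2\mid W,X)/4$. Thus $\mathcal I$ is finite. By (C2), $\omega>0$. By (C3), $\mathcal I$ is therefore singular only if $m$ is almost surely affine in $(W,X)$.

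Now $m=L_{W,X}(\alpha+\zeta^{\mathrm T}W+\beta X,0)$. If $m$ is affine, then (B.5) holds for almost every $w$, with $h_0(w)=\zeta^{\mathrm T}w$ and $c=0$. The proof of Theorem 3.1 excludes this outside $\mathcal N$, which proves part 1. Part 2 follows from (C1), Lemma B.1(b) and the translation identity (B.4) with $c=0$, applied for fixed $w$.

For part 3, (4.1) shows that the efficient information for $\gamma$ is $\min_\ell E\{\omega(m-\ell)^2\}$, where $\ell$ ranges over affine functions of $(W,X)$. Taylor expansion gives, uniformly over the bounded covariates,

$$
m-\mu(W)-\mu_1X=\frac{E\{\varepsilon\Psi(u+\gamma\varepsilon)\}}{E\Psi(u+\gamma\varepsilon)}=\gamma\sigma^2p_0+O(\gamma^2),
$$

where the expectations are over $\varepsilon$ and $u$ is as in the proof of Theorem 3.2. Similarly, $\omega=p_0(1-p_0)\{1+O(|\gamma|)\}$. Since $\mu(W)+\mu_1X$ is affine, the stated expansion follows. Finally, $J>0$ because $\beta\neq0$ and (C1) prevent $p_0$ from being almost surely affine. ∎
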